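# Growth conditions and the order of Euler discretization for box-constrained optimal control problems with control appearing linearly

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Euler method for nonlinear Mayer problems with free final state, control appearing linearly, and box constraints. The data and their state derivatives are Lipschitz continuous. For the main result we also require two continuous state derivatives and a continuous time derivative of the control coefficient. Then quadratic $L^1$-growth of the cost at a local solution is necessary and sufficient for an error bound $O(h+\delta)$ that holds for every nearby discrete control satisfying the discrete minimum principle with tolerance $\delta$. No condition is imposed on the switching function or on the variation of the control. For minimizers of the localized discrete problems the additional smoothness is not needed, and growth of order $\kappa\ge2$ gives the sharp order $1/(\kappa-1)$. Finally we admit singular arcs, assuming a scalar control of bounded variation, uniform grids, Lipschitz time derivatives, and quadratic growth with respect to the integrated control. The states of the localized discrete minimizers then converge with the sharp orders $3/4$ in $L^2$ and $1/2$ in $L^\infty$.

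**Keywords** Optimal control · Bang-bang control · Euler discretization · Quadratic growth · Error estimates · Singular arcs

**Mathematics Subject Classification** 49M25 · 49K40 · 49J15

## 1 Introduction

A direct method replaces a control problem by a finite-dimensional program and passes it to an optimization code. If the problem is not convex, the code returns a point which satisfies the first-order conditions up to a tolerance and which need not be a minimizer. Two kinds of error estimates are therefore of interest: those for discrete minimizers, and those for all approximately stationary points near the solution. In both cases one would like to assume no more than a growth property of the cost.

The classical theory rests on coercivity with respect to the control (see Dontchev and Hager [9]), which fails when the control appears linearly. For linear systems with bang-bang solutions, Veliov [18] and Alt et al. [1] obtained order 1 from conditions on the zeros of the switching function (compare Felgenhauer [11]). Alt, Felgenhauer and Seydenschwanz [2] treat the nonlinear Problem (OC) below, for an optimal control of bounded variation and for minimizers of localized discrete problems. They prove order $1/\kappa$ if the cost has $L^1$-growth of order $\kappa$. Their main theorem gives order 1 under two stronger conditions, one on the switching function $\sigma^*$ and one on the second variation $\Omega$.

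The closest later work is that of Osmolovskii and Veliov [16]. For Lagrange problems with a convex compact control set they derive strong metric subregularity of the optimality system, and from it order 1 for discrete stationary points. Their hypothesis is

$$\int_0^T\sigma^*(t)^{\mathsf T}v(t)\,dt+\Omega(v)\ge c\,\|v\|_1^2\quad\text{for admissible variations } v, \tag{1.1}$$

with $c>0$. Quadratic growth corresponds to the weaker inequality with $\frac12\Omega$ in place of $\Omega$, which in [16] serves as a sufficient optimality condition. Uniform estimates and Hölder versions are given by Domínguez Corella et al. [6] and Domínguez Corella and Veliov [7]; see also the survey of Jork et al. [15]. For finite element approximations of elliptic problems, Jork [14] obtains order $1/(\kappa-1)$ for minimizers from growth of order $\kappa$. For bang-singular-bang controls, Felgenhauer [13] proves order 1 when the coefficient of the control does not depend on the state.

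We prove three results for Problem (OC), all under the basic smoothness assumption (2.1).

- Growth of order $\kappa\ge2$ alone gives order $1/(\kappa-1)$ for localized discrete minimizers (Theorem 1). This improves the exponent in [2, Theorems 1 and 2]. For $\kappa=2$ it gives the conclusion of [2, Theorem 4] without second derivatives, bounded variation, or the two second-order conditions.
- Under the smoothness assumption (5.1), quadratic growth at a local solution is *equivalent* to an estimate $O(h+\delta)$ for all nearby discrete $\delta$-stationary controls (Theorem 2). This is the main result. In this setting it replaces (1.1) by a strictly weaker hypothesis, which cannot be weakened further. Several controls may switch simultaneously, their vector fields need not commute, and $\sigma^*$ may vanish on intervals.
- For a scalar control, uniform grids and the smoothness (6.1), a growth condition for the integrated control gives estimates for localized minimizers that cover singular arcs (Theorem 3). The $L^2$-error of the state is $O(h)$ under a sign condition, and $O(h^{3/4})$ if the optimal control has bounded variation.

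Our notation is as follows. By $|\cdot|$ we denote the maximum norm of a vector. For functions on $[0,T]$ we write $\|v\|_1=\int_0^T\sum_i|v_i|\,dt$ and $\|x\|_{1,1}=|x(0)|+\|\dot x\|_1$, while $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the norms of $L^2$ and $L^\infty$. We put $\langle\sigma,v\rangle=\int_0^T\sigma^{\mathsf T}v\,dt$, so that $|\langle\sigma,v\rangle|\le\|\sigma\|_\infty\|v\|_1$. Generic constants $C$, and those in $O(\cdot)$, do not depend on the grid or on the varying controls. The problem is

$$\text{(OC)}\qquad \min f(x(T))\quad\text{s.t.}\quad \dot x(t)=g(x(t),u(t),t),\quad x(0)=x^0,\quad u(t)\in U\ \text{ a.e. on }[0,T],$$

where $x(t)\in\mathbb R^n$, $U=\prod_{i=1}^m[a_i,b_i]$ with $a_i<b_i$, and

$$g(x,u,t)=g^{(1)}(x,t)+g^{(2)}(x,t)u .$$

Sections 2 and 3 collect basic facts on (OC) and its discretization. Minimizers are treated in Sect. 4, stationary points in Sect. 5, and singular arcs in Sect. 6. The examples in Sect. 7 show in which respects the results are sharp.

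## 2 Basic results

Let $\mathcal U$ be the set of measurable functions $u:[0,T]\to U$, and fix a feasible pair $(x^*,u^*)$. Throughout the paper we assume, as in [2]:

**(2.1)** For $x$ in an open neighbourhood $\mathcal B$ of $x^*([0,T])$, the functions $f,g^{(1)},g^{(2)}$ are differentiable with respect to $x$. They and their $x$-derivatives are Lipschitz continuous in $(x,t)$.

We multiply the data by a function in $C_c^\infty(\mathcal B)$ which equals 1 near $x^*([0,T])$. They are then defined on $\mathbb R^n$, have compact support in $x$, and retain all smoothness properties assumed in this paper. By (2.3), (3.3) and (6.3) below, this changes neither the continuous nor the discrete problem for controls near $u^*$ and fine grids. All radii and mesh sizes are understood to be that small.

For $u\in\mathcal U$ let $x_u$ be the state and $J(u)=f(x_u(T))$. The adjoint $\lambda_u$ and the *switching function* $\sigma_u$ are given by

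$$-\dot\lambda_u=g_x(x_u,u,t)^{\mathsf T}\lambda_u,\qquad \lambda_u(T)=f_x(x_u(T))^{\mathsf T},\qquad \sigma_u=g^{(2)}(x_u,t)^{\mathsf T}\lambda_u. \tag{2.2}$$

For $u=u^*$ we write $\lambda^*,\sigma^*$, and we set $A(t)=g_x(x^*(t),u^*(t),t)$ and $G(t)=g^{(2)}(x^*(t),t)$. Derivatives of the Hamiltonian $H=\lambda^{\mathsf T}g(x,u,t)$ are evaluated along $(x^*,u^*,\lambda^*)$. The functions $G$ and $H_{ux}=H_{xu}^{\mathsf T}$ do not contain $u^*$ explicitly and are Lipschitz continuous in $t$.

**Lemma 1** *There is a constant $L$ such that, for all $u,w\in\mathcal U$, the functions $x_u,\lambda_u,\sigma_u$ are bounded by $L$ and Lipschitz continuous with modulus $L$, and*

$$\|x_u-x_w\|_{1,1}+\|\lambda_u-\lambda_w\|_{1,1}+\|\sigma_u-\sigma_w\|_\infty\le L\|u-w\|_1, \tag{2.3}$$

$$J(u)-J(w)=\int_0^1\langle\sigma_{w+s(u-w)},u-w\rangle\,ds. \tag{2.4}$$

*Proof* The data and their $x$-derivatives are bounded and Lipschitz continuous. Gronwall's inequality, applied first to the states and then to the adjoints, gives the bounds and (2.3).

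Let $v=u-w$. The derivative of $s\mapsto J(w+sv)$ is $f_xz(T)$, where $\dot z=g_xz+g^{(2)}v$, $z(0)=0$, with all coefficients taken along the trajectory of $w+sv$. Along this trajectory $\frac d{dt}\lambda^{\mathsf T}z=\sigma^{\mathsf T}v$, which proves (2.4). □

**Definition 1** The control $u^*$ is a *local solution* of (OC) if it minimizes $J$ on an $L^1$-neighbourhood of $u^*$ in $\mathcal U$. For $\delta\ge0$, a control $u\in\mathcal U$ is *$\delta$-stationary* if $\sigma=\sigma_u$ satisfies, for a.a. $t$ and all $i$,

$$\sigma_i(t)>\delta\ \Rightarrow\ u_i(t)=a_i,\qquad\quad \sigma_i(t)<-\delta\ \Rightarrow\ u_i(t)=b_i. \tag{2.5}$$

♢

The minimum principle says that a local solution is $0$-stationary.

## 3 Euler approximation

Let $0=t_0<\dots<t_N=T$ be any grid, $h_j=t_{j+1}-t_j$ and $h=\max_jh_j$. By $\mathcal U_h$ we denote the set of controls in $\mathcal U$ which have a constant value $u_j$ on each cell $[t_j,t_{j+1}[$. Replacing $u\in\mathcal U$ by its cell means gives $P_hu\in\mathcal U_h$, and $P_hu\to u$ in $L^1$ as $h\to0$. For $u\in\mathcal U_h$ let

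$$x_{j+1}=x_j+h_jg(x_j,u_j,t_j),\qquad x_0=x^0,\qquad J_h(u)=f(x_N), \tag{3.1}$$

$$\lambda_j=\lambda_{j+1}+h_jg_x(x_j,u_j,t_j)^{\mathsf T}\lambda_{j+1},\qquad \lambda_N=f_x(x_N)^{\mathsf T},\qquad \sigma_j=g^{(2)}(x_j,t_j)^{\mathsf T}\lambda_{j+1}. \tag{3.2}$$

We write $x_u^h,\lambda_u^h$ for the piecewise linear interpolants and $\sigma_u^h$ for the step function with values $\sigma_j$. For a discrete control named $u_h$, its discrete state and adjoint are abbreviated to $x_h,\lambda_h$. The discrete problem is to minimize $J_h$ on $\mathcal U_h$. By the chain rule, the gradient of $J_h$ with respect to $u_j$ is $h_j\sigma_j$.

**Definition 2** A control $u\in\mathcal U_h$ is *discretely $\delta$-stationary* if (2.5) holds with $\sigma=\sigma_u^h$. ♢

For $\delta=0$ this is the discrete minimum principle, which holds at every local minimizer of $J_h$.

**Lemma 2** *After enlarging $L$ we have, for all grids and all $u,w\in\mathcal U_h$,*

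$$|J_h(u)-J(u)|+\|x_u^h-x_u\|_{1,1}+\|\lambda_u^h-\lambda_u\|_{1,1}+\|\sigma_u^h-\sigma_u\|_\infty\le Lh, \tag{3.3}$$

$$J(u)-J(w)\le J_h(u)-J_h(w)+Lh\|u-w\|_1. \tag{3.4}$$

*Proof* Since $u$ is constant on each cell, $\dot x_u$ and $\dot\lambda_u$ are Lipschitz continuous there, uniformly in $u$. Hence the nodal values of $x_u$ and $\lambda_u$ satisfy the recursions (3.1), (3.2) up to defects $O(h_j^2)$. The discrete Gronwall inequality gives nodal errors $O(h)$, first for the state and then for the adjoint. Inserting these errors into the right-hand sides gives the same bound for the derivatives, for the switching function and for the cost. This proves (3.3).

Formula (2.4) also holds for $J_h$ with $\sigma^h$ in place of $\sigma$. Subtracting the two formulas and using (3.3) gives (3.4). □

## 4 Error estimates for local minimizers

We say that $J$ has *growth of order $\kappa$* at $u^*$ if the following holds:

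**(4.1)** There are $\alpha,\bar\varepsilon>0$ such that $J(u)-J(u^*)\ge\alpha\|u-u^*\|_1^\kappa$ for all $u\in\mathcal U$ with $\|u-u^*\|_1\le\bar\varepsilon$.

Growth of order $\kappa<2$ implies growth of order 2, so we take $\kappa\ge2$. The next lemma shows that (4.1) already controls the approximation of $u^*$ by step functions. For this reason no assumption on the variation of $u^*$ is needed.

**Lemma 3** *Let (2.1) and (4.1) hold with $\kappa\ge2$, and let $(Lh/\alpha)^{1/(\kappa-1)}<\bar\varepsilon$. Then every $u\in\mathcal U$ with $P_hu=P_hu^*$ satisfies*

$$J(u)-J(u^*)\le Lh\|u-u^*\|_1,\qquad \|u-u^*\|_1\le(Lh/\alpha)^{1/(\kappa-1)}. \tag{4.2}$$

*Proof* The function $u-u^*$ has mean zero on each cell. In (2.4) we may therefore subtract from the switching function, on each cell, its value at the left endpoint. The remainder is bounded by $Lh$, which gives the first inequality.

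If $\|u-u^*\|_1\le\bar\varepsilon$, the second inequality follows from the first and (4.1). Otherwise the segment from $u^*$ to $u$ would contain a control with the same cell means at distance exactly $\bar\varepsilon$ from $u^*$. This contradicts the case just treated. □

For $\rho>0$ we consider the localized problem

$$\text{(OC)}_{h,\rho}\qquad \min J_h(u)\quad\text{s.t.}\quad u\in\mathcal U_h,\quad\|u-u^*\|_1\le\rho .$$

**Theorem 1** *Let (2.1) and (4.1) hold with $\kappa\ge2$, and let $0<\rho\le\bar\varepsilon$. For sufficiently small $h$, Problem $\mathrm{(OC)}_{h,\rho}$ has a solution. Every solution $u_h$ is a local minimizer of $J_h$ on $\mathcal U_h$ and satisfies*

$$\|u_h-u^*\|_1+\|x_h-x^*\|_{1,1}+\|\lambda_h-\lambda^*\|_{1,1}\le Ch^{\frac1{\kappa-1}},\qquad J(u_h)-J(u^*)\le Ch^{\frac\kappa{\kappa-1}}. \tag{4.3}$$

*Proof* Put $\hat u=P_hu^*$ and $\hat e=\|\hat u-u^*\|_1$. By Lemma 3, $\hat u$ is feasible for small $h$, so a solution $u_h$ exists by compactness. Let $e=\|u_h-u^*\|_1$. From $J_h(u_h)\le J_h(\hat u)$, (3.4) and (4.2) we get

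$$\alpha e^\kappa\le J(u_h)-J(u^*)=[J(u_h)-J(\hat u)]+[J(\hat u)-J(u^*)]\le Lh(e+2\hat e).$$

Thus $e\le\hat e$ or $\alpha e^\kappa\le3Lhe$. In both cases $e\le(3Lh/\alpha)^{1/(\kappa-1)}$, and the displayed inequality then bounds the cost. The estimates for $x_h$ and $\lambda_h$ follow from (2.3) and (3.3). For small $h$ the constraint $e\le\rho$ is inactive. □

*Remark 1* The estimate uses only $e\le\bar\varepsilon$ and $J_h(u_h)\le J_h(P_hu^*)$. It therefore also covers the localized problems of [2], which restrict the state as well. Comparison with cell means is used for elliptic problems by Jork [14]. The general principle that a Lipschitz perturbation of size $h$ moves a minimizer by $O(h^{1/(\kappa-1)})$ is stated in Domínguez Corella and Lê [5, Corollary 1.5]. ♢

## 5 Error estimates for stationary points

We now let $\kappa=2$ and require in addition:

**(5.1)** The derivatives $f_{xx}$, $g^{(1)}_{xx}$, $g^{(2)}_{xx}$ and $g^{(2)}_t$ exist and are continuous in $(x,t)$.

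It is known that growth in $L^1$ forces a bang-bang control (Casas et al. [4], Domínguez Corella and Wachsmuth [8, Proposition 2.11]). Quadratic growth also bounds the number of switchings.

**Lemma 4** *Let (2.1) and (4.1) hold with $\kappa=2$. Then each $u_i^*$ coincides a.e. with a step function which takes only the values $a_i,b_i$ and has at most $2L/(\alpha(b_i-a_i))$ jumps.*

*Proof* On every cell of a grid replace $u_i^*$ by a function with values in $\{a_i,b_i\}$ and the same mean. By Lemma 3 the resulting controls converge to $u^*$ in $L^1$ as $h\to0$. Hence $u_i^*\in\{a_i,b_i\}$ a.e.

Let $s_0<\dots<s_r$ be Lebesgue points of $u_i^*$ in $]0,T[$ at which the two values alternate. For small $h$, the mean of $u_i^*$ over $[s,s+h]$ is close to $u_i^*(s_{l-1})$ if $s=s_{l-1}$, and close to $u_i^*(s_l)$ if $s=s_l-h$. By continuity, $[s_{l-1},s_l]$ contains an interval of length $h$ on which the mean is $(a_i+b_i)/2$. Complete these $r$ intervals to a grid of mesh size $h$. Lemma 3 gives

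$$rh(b_i-a_i)/2\le\|P_hu^*-u^*\|_1\le Lh/\alpha .$$

This bounds the number of alternations on a set of full measure, and the assertion follows. □

Let $g_i$ be the $i$-th column of $g^{(2)}$. Since $g^{(2)}$ is continuously differentiable, (2.2) gives

$$\dot\sigma_u=p(x_u,\lambda_u,t)+B(x_u,\lambda_u,t)\,u, \tag{5.2}$$

with the continuous functions

$$p_i=\lambda^{\mathsf T}\big(g_{i,t}+g_{i,x}g^{(1)}-g^{(1)}_xg_i\big),\qquad B_{ij}=\lambda^{\mathsf T}\big(g_{i,x}g_j-g_{j,x}g_i\big).$$

The matrix $B$ is skew-symmetric. The second variation is

$$\Omega(v)=z(T)^{\mathsf T}f_{xx}z(T)+\int_0^T\big(z^{\mathsf T}H_{xx}z+2v^{\mathsf T}H_{ux}z\big)\,dt,\qquad \dot z=Az+Gv,\quad z(0)=0, \tag{5.3}$$

where $f_{xx}$ is evaluated at $x^*(T)$. We record its standard properties.

**Lemma 5** *Let (2.1) and (5.1) hold. For $u\in\mathcal U$ and $v=u-u^*$ we have, uniformly as $\|v\|_1\to0$,*

$$\langle\sigma_u-\sigma^*,v\rangle=\Omega(v)+o(\|v\|_1^2), \tag{5.4}$$

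$$J(u)-J(u^*)=\langle\sigma^*,v\rangle+\tfrac12\Omega(v)+o(\|v\|_1^2). \tag{5.5}$$

*Moreover, there is a continuous function $K:[0,T]^2\to\mathbb R^{m\times m}$ such that*

$$\Omega(v)=\int_0^T\!\!\int_0^tv(t)^{\mathsf T}K(t,s)v(s)\,ds\,dt. \tag{5.6}$$

*Proof* Let $\varepsilon=\|v\|_1$, and let $\pi$ solve

$$-\dot\pi=A^{\mathsf T}\pi+H_{xx}z+H_{xu}v,\qquad\pi(T)=f_{xx}z(T).$$

By (2.3) and Taylor's formula, $(x_u-x^*,\lambda_u-\lambda^*)$ satisfies the equations for $(z,\pi)$ with defects bounded by $o(\varepsilon)+C\varepsilon|v(t)|$, and the terminal condition with a defect $o(\varepsilon)$. The defects are $o(\varepsilon)$ in $L^1$, so the two pairs differ by $o(\varepsilon)$ in $L^\infty$. Therefore

$$\sigma_u-\sigma^*=H_{ux}z+G^{\mathsf T}\pi+o(\varepsilon).$$

Integration of $\frac d{dt}\pi^{\mathsf T}z=v^{\mathsf T}G^{\mathsf T}\pi-z^{\mathsf T}H_{xx}z-v^{\mathsf T}H_{ux}z$ shows that $\langle H_{ux}z+G^{\mathsf T}\pi,v\rangle=\Omega(v)$. This proves (5.4). Applying (5.4) to $sv$, $0<s\le1$, and inserting the result into (2.4) gives (5.5).

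Let $Q$ solve $-\dot Q=A^{\mathsf T}Q+QA+H_{xx}$, $Q(T)=f_{xx}$. Then $\frac d{dt}z^{\mathsf T}Qz=-z^{\mathsf T}H_{xx}z+2v^{\mathsf T}G^{\mathsf T}Qz$, and hence

$$\Omega(v)=2\int_0^Tv^{\mathsf T}(G^{\mathsf T}Q+H_{ux})z\,dt.$$

With the transition matrix $\Phi$ of $A$, this is (5.6) for $K(t,s)=2(G^{\mathsf T}Q+H_{ux})(t)\,\Phi(t,s)\,G(s)$. □

Our aim is to exclude sequences of the following kind:

**(5.7)** The controls $u_k\in\mathcal U$ are $\delta_k$-stationary, and $v_k=u_k-u^*$, $\varepsilon_k=\|v_k\|_1$ satisfy $0<\varepsilon_k\to0$ and $\delta_k/\varepsilon_k\to0$.

Up to the end of Lemma 7 we assume (2.1), (5.1), (4.1) with $\kappa=2$, and (5.7). Write $\sigma_k=\sigma_{u_k}$. Stationarity of $u^*$ and $u_k$ gives, a.e.,

$$\sigma_i^*v_{k,i}\ge0,\qquad \sigma_{k,i}v_{k,i}\le\delta_k|v_{k,i}|. \tag{5.8}$$

Together with (2.3) this shows, for large $k$ and a.a. $t$, that

$$v_{k,i}(t)\ne0\quad\Rightarrow\quad|\sigma_i^*(t)|\le\delta_k+L\varepsilon_k\le(L+1)\varepsilon_k. \tag{5.9}$$

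Let $\Theta$ consist of $0$, $T$ and the jump points of $u^*$. This set is finite by Lemma 4. By (5.2), $\sigma^*$ is continuously differentiable on each closed interval between consecutive points of $\Theta$. We fix $R>0$ such that $R|d|>L+1$ whenever $d$ is a nonzero one-sided derivative of a component of $\sigma^*$ at a point of $\Theta$. We set

$$W_k=\{t\in[0,T]:\operatorname{dist}(t,\Theta)\le R\varepsilon_k\}.$$

Integrating (5.8) and using (5.4) bounds $\langle\sigma^*,v_k\rangle+\Omega(v_k)$ from above. This is the usual route, and it requires (1.1). Quadratic growth, however, only bounds $2\langle\sigma^*,v_k\rangle+\Omega(v_k)$ from below. Lemma 6 supplies the missing factor 2 on $W_k$. It is a scaling identity of Pohozaev type, based on the classical formula for the derivative of the minimized Hamiltonian. Lemma 7 shows that outside $W_k$ the first-order term can be omitted from the growth inequality.

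**Lemma 6** *Under the above assumptions,*

$$\limsup_{k\to\infty}\ \varepsilon_k^{-2}\int_{W_k}(\sigma^*+\sigma_k)^{\mathsf T}v_k\,dt\le0 .$$

*Proof* For large $k$ the set $W_k$ is the union of a fixed finite number of non-overlapping intervals

$$\{t=\tau+\iota\varepsilon_ks:\ 0\le s\le R\},\qquad\tau\in\Theta,\quad\iota\in\{-1,1\}.$$

It suffices to treat one of them, along a subsequence which realizes the upper limit. On this interval $u^*$ has a constant value $\bar u$. Let $I=\{i:\sigma_i^*(\tau)=0\}$. By (5.9), the components $v_{k,i}$ with $i\notin I$ vanish on the interval for large $k$. We may assume $I\neq\emptyset$, and define

$$V_k(s)=\big(v_{k,i}(t)\big)_{i\in I},\qquad S_k(s)=\varepsilon_k^{-1}\big(\sigma_{k,i}(t)\big)_{i\in I},\qquad U_0=\prod_{i\in I}[a_i-\bar u_i,\,b_i-\bar u_i].$$

By Lemma 1, $|S_k(0)|\le L$ and $S_k$ is Lipschitz continuous with modulus $L$. Along a further subsequence, $S_k\to S$ uniformly and $V_k\to V$ weakly$^*$ in $L^\infty$, with $V(s)\in U_0$ a.e.

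Let $d$ and $\bar B$ be the parts of $\iota(p+B\bar u)$ and $\iota B$ with indices in $I$, evaluated at $(x^*(\tau),\lambda^*(\tau),\tau)$. On the interval considered, the arguments of $p$ and $B$ in (5.2) converge uniformly to this point. Hence $\varepsilon_k^{-1}(\sigma_i^*(t))_{i\in I}\to sd$ and $S_k'-d-\bar BV_k\to0$ uniformly. It follows that

$$S'=d+\bar BV\quad\text{a.e. on }[0,R].$$

On a compact subset of $\{S_i>0\}$ we have $S_{k,i}>\delta_k/\varepsilon_k$ for large $k$, and so $V_{k,i}=a_i-\bar u_i$ there. Thus $V_i=a_i-\bar u_i$ a.e. on $\{S_i>0\}$. Likewise $V_i=b_i-\bar u_i$ a.e. on $\{S_i<0\}$. Consequently

$$\varphi(s):=\min_{w\in U_0}S(s)^{\mathsf T}w=S(s)^{\mathsf T}V(s)\quad\text{a.e.}$$

The function $\varphi$ is Lipschitz continuous, and $\varphi\le0$ because $0\in U_0$. For a.a. $s$, the nonnegative function $r\mapsto S(r)^{\mathsf T}V(s)-\varphi(r)$ vanishes at $r=s$ and is differentiable there. Since $\bar B$ is skew-symmetric, this gives

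$$\varphi'(s)=S'(s)^{\mathsf T}V(s)=d^{\mathsf T}V(s).$$

The contribution of our interval to the quantity in the lemma therefore converges to

$$\int_0^R(sd+S(s))^{\mathsf T}V(s)\,ds=\int_0^R\big(s\varphi'(s)+\varphi(s)\big)\,ds=R\varphi(R)\le0 .\qquad\square$$

**Lemma 7** *Under the above assumptions,*

$$\liminf_{k\to\infty}\ \varepsilon_k^{-2}\Big(\int_{W_k}\sigma^{*\mathsf T}v_k\,dt+\tfrac12\Omega(v_k)\Big)\ge\alpha .$$

*Proof* We move the part of $v_k$ outside $W_k$ towards degenerate zeros of $\sigma^*$ by an increasing change of time. Fix $\eta>0$.

*Step 1: a partition.* Let $\tau\in[0,T]$. Every sufficiently short closed interval $E\subset[0,T]$ with endpoint $\tau$ has length at most $\eta$ and contains no point of $\Theta\setminus\{\tau\}$. Moreover, for each $i$ it has one of the following properties:

- (a) $\sigma_i^*$ has no zero in $E$;
- (b) $\tau\in\Theta$ and $|\sigma_i^*(t)|\ge(L+1)|t-\tau|/R$ on $E$;
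- (c) $\sigma_i^*(t)=o(|t-\tau|)$ as $t\to\tau$ in $E$.

Indeed, (a) holds if $\sigma_i^*(\tau)\ne0$, and (c) holds if $\sigma_i^*$ and its one-sided derivative both vanish at $\tau$. In the remaining case $\tau\in\Theta$, because near any other point $\sigma_i^*$ is differentiable and does not change sign. Then (b) follows from the choice of $R$.

We use Cousin's lemma: for any positive function $r$ on $[0,T]$ there is a finite partition into closed intervals, each containing a point $\tau$ and contained in $]\tau-r(\tau),\tau+r(\tau)[$. Splitting these intervals at their points $\tau$, we obtain a finite partition into intervals $E$ as above, each with a marked endpoint $\tau$. The partition does not depend on $k$.

For large $k$, the set $W_k\cap E$ is the subinterval of length $R\varepsilon_k$ adjacent to $\tau$ if $\tau\in\Theta$, and it is empty otherwise. By (5.9), $v_{k,i}=0$ a.e. on $E\setminus W_k$ in cases (a) and (b).

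*Step 2: the change of time.* Put $\mu_k=1$ on $W_k$, and

$$\mu_k(t)=\max\Big\{\varepsilon_k,\ \max_i\frac{|v_{k,i}(t)|}{b_i-a_i}\Big\}\qquad\text{for }t\notin W_k.$$

For large $k$ we have $\varepsilon_k\le\mu_k\le1$ and $\int_0^T\mu_k\,dt\le C\varepsilon_k$. In the interior of each $E$ define

$$\theta_k(t)=\tau+\int_\tau^t\mu_k(s)\,ds .$$

This map is increasing and bi-Lipschitz, and it sends the interior of $E$ into itself. So $\theta_k$ is strictly increasing on $[0,T]$ with the partition points removed. Further,

$$\theta_k(t)=t\ \text{ on }W_k,\qquad|\theta_k(t)-t|\le\eta,\qquad|\theta_k(t)-\tau|\le C\varepsilon_k\ \text{ on }E.$$

Define $w_k(\theta_k(t))=v_k(t)/\mu_k(t)$, and $w_k=0$ outside the range of $\theta_k$. In the interior of $E$ the control $u^*$ is a fixed vertex of $U$. There $w_{k,i}$ has the admissible sign, and $|w_{k,i}|\le b_i-a_i$. Hence $u^*+w_k\in\mathcal U$.

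*Step 3: comparison.* Substitution gives $\|w_k\|_1=\varepsilon_k$ and

$$\langle\sigma^*,w_k\rangle=\int_0^T\sigma^*(\theta_k(t))^{\mathsf T}v_k(t)\,dt=\int_{W_k}\sigma^{*\mathsf T}v_k\,dt+o(\varepsilon_k^2).$$

For the last equality note that outside $W_k$ only components of type (c) contribute. For these, $\sigma_i^*(\theta_k(t))=o(\varepsilon_k)$ uniformly in $t$.

Since $\theta_k$ preserves the order of times, (5.6) gives

$$\Omega(w_k)=\int_0^T\!\!\int_0^tv_k(t)^{\mathsf T}K(\theta_k(t),\theta_k(s))v_k(s)\,ds\,dt\le\Omega(v_k)+\omega(\eta)\varepsilon_k^2,$$

where $\omega$ is a modulus of continuity for the entries of $K$. Now apply (4.1) and (5.5) to $u^*+w_k$. The lower limit in the lemma is seen to be at least $\alpha-\omega(\eta)/2$. As $W_k$ does not depend on $\eta$, we may let $\eta\to0$. □

**Theorem 2** *Let (2.1) and (5.1) hold, and let $u^*$ be a local solution of (OC). Then the following statements are equivalent.*

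(i) *The growth condition (4.1) holds with $\kappa=2$.*

(ii) *There are $\rho,c>0$ such that, for all $\delta\ge0$, every $\delta$-stationary $u\in\mathcal U$ with $\|u-u^*\|_1\le\rho$ satisfies $\|u-u^*\|_1\le c\,\delta$.*

(iii) *There are $\rho,c,\bar h>0$ such that, for all grids with $h\le\bar h$ and all $\delta\ge0$, every discretely $\delta$-stationary $u_h\in\mathcal U_h$ with $\|u_h-u^*\|_1\le\rho$ satisfies*

$$\|u_h-u^*\|_1+\|x_h-x^*\|_{1,1}+\|\lambda_h-\lambda^*\|_{1,1}\le c\,(h+\delta). \tag{5.10}$$

*If they hold, then for all sufficiently small $h$ controls $u_h$ as in (iii) exist with $\delta=0$.*

*Proof* (i)⇒(ii). If (ii) fails for $\rho=1/k$ and $c=k$, $k\in\mathbb N$, we obtain a sequence (5.7). By (5.4),

$$2\int_{W_k}\sigma^{*\mathsf T}v_k\,dt+\Omega(v_k)=\int_{W_k}(\sigma^*+\sigma_k)^{\mathsf T}v_k\,dt+\int_{[0,T]\setminus W_k}(\sigma_k-\sigma^*)^{\mathsf T}v_k\,dt+o(\varepsilon_k^2).$$

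By (5.8), the second integral on the right is at most $\delta_k\varepsilon_k=o(\varepsilon_k^2)$. Divide by $\varepsilon_k^2$ and apply Lemmas 6 and 7. This gives $2\alpha\le0$, a contradiction.

(ii)⇒(iii). By (3.3), a discretely $\delta$-stationary control is $(\delta+Lh)$-stationary. This yields the estimate for the control. The other two follow from (2.3) and (3.3).

(iii)⇒(i). We adapt a standard argument of Ekeland type (compare Drusvyatskiy and Ioffe [10]). Decrease $\rho$ so that $u^*$ minimizes $J$ on the ball of radius $\rho$. Let $u\in\mathcal U$ with $0<\varepsilon=\|u-u^*\|_1\le\rho/2$. Put $\beta=J(u)-J(u^*)\ge0$, and choose $\delta>2\beta/\varepsilon$.

For small $h$, the control $P_hu$ is feasible for $\mathrm{(OC)}_{h,\rho}$. Let $u_h$ minimize $J_h(w)+\delta\|w-P_hu\|_1$ over the feasible set of that problem. By (3.3) and $J(u_h)\ge J(u^*)$,

$$\delta\|u_h-P_hu\|_1\le J_h(P_hu)-J_h(u_h)\le J(P_hu)-J(u^*)+2Lh .$$

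The right-hand side tends to $\beta<\delta\varepsilon/2$. For small $h$ we thus have $\|u_h-u\|_1<\varepsilon/2$, and therefore $\varepsilon/2<\|u_h-u^*\|_1<\rho$.

The localizing constraint is inactive. Varying one component of $u_h$ on one cell shows that $u_h$ is discretely $\delta$-stationary. By (5.10), $\varepsilon/2\le c(h+\delta)$. Letting $h\to0$ and then $\delta\downarrow2\beta/\varepsilon$, we obtain $\beta\ge\varepsilon^2/(4c)$, which is (i).

The existence statement follows from Theorem 1. □

*Remark 2* Since $\langle\sigma^*,v\rangle\ge0$ for admissible $v$, (1.1) implies (i) by (5.5). The hypotheses of [2, Theorem 4] imply (1.1). Example 1 shows that (i) does not imply (1.1). For scalar controls, (i) follows from second-order conditions for the switching times (see Felgenhauer [12]). ♢

*Remark 3* The proof of (iii)⇒(i) needs only one sequence of grids with $h\to0$, for instance the uniform ones. Further, the argument for (5.9) shows that in the situation of (iii) we have $u_{h,i}(t)=u_i^*(t)$ for a.a. $t$ with $|\sigma_i^*(t)|>C(h+\delta)$. ♢

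## 6 Error estimates in the presence of singular arcs

Condition (4.1) cannot hold if $u^*$ takes values between its bounds on a set of positive measure [4, 8]. To admit such controls we measure growth by the primitive of $u-u^*$. In this section $m=1$, $U=[a,b]$, and the grid is uniform. We put

$$y_u(t)=\int_0^t(u-u^*)\,ds,\qquad\|y\|_*=\|y\|_2+|y(T)|,$$

and assume:

**(6.1)** The derivatives $g^{(1)}_t$ and $g^{(2)}_t$ exist and are Lipschitz continuous in $(x,t)$.

**(6.2)** There are $\alpha,\bar\varepsilon>0$ such that $J(u)-J(u^*)\ge\alpha\|y_u\|_*^2$ for all $u\in\mathcal U$ with $\|y_u\|_\infty\le\bar\varepsilon$.

This is the quadratic order used in the theory of singular extremals (see Aronna et al. [3]). We require it on a neighbourhood defined by $\|y_u\|_\infty$, because the discrete solutions need not approach $u^*$ in $L^1$. Their behaviour is governed by the Lipschitz function

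$$\gamma(t)=-\tfrac12H_{ux}(t)G(t).$$

With $\gamma^\pm=\max\{\pm\gamma,0\}$ we define

$$D(u)=\int_0^T\big[\gamma^+(u-u^*)^2+\gamma^-(u-a)(b-u)\big]\,dt\ \ge0 .$$

The next lemma combines the Goh transformation with the leading term of the Euler error.

**Lemma 8** *Let (2.1) and (6.1) hold. For $u\in\mathcal U$, $v=u-u^*$ and $y=y_u$ we have*

$$|x_u(t)-x^*(t)|+|\lambda_u(t)-\lambda^*(t)|\le C\big(|y(t)|+\|y\|_*\big), \tag{6.3}$$

$$|J(u)-J(u^*)-\langle\sigma^*,v\rangle|\le C\|y\|_\infty^2. \tag{6.4}$$

*There is a number $c_0$, independent of $u$ and $h$, such that for $u\in\mathcal U_h$*

$$\big|J_h(u)-J(u)-h\big(c_0+D(u)+2\langle\gamma^+u^*,v\rangle\big)\big|\le Ch\big(\|y\|_*+h\big). \tag{6.5}$$

*Proof* The functions $\xi=x_u-x^*-Gy$ and $\zeta=\lambda_u-\lambda^*+H_{xu}y$ satisfy

$$\dot\xi=g(x_u,u,t)-g(x^*,u,t)-\dot Gy,\qquad-\dot\zeta=g_x(x_u,u,t)^{\mathsf T}\lambda_u-g_x(x^*,u,t)^{\mathsf T}\lambda^*-\dot H_{xu}y .$$

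Thus $|\dot\xi|\le C(|\xi|+|y|)$ and $\xi(0)=0$, which gives $\|\xi\|_\infty\le C\|y\|_2$ and $\|\dot\xi\|_\infty\le C\|y\|_\infty$. Likewise $|\dot\zeta|\le C(|\zeta|+|\xi|+|y|)$ and $|\zeta(T)|\le C\|y\|_*$, which gives $\|\zeta\|_\infty\le C\|y\|_*$. This proves (6.3).

Integrating $\frac d{dt}\lambda^{*\mathsf T}(x_u-x^*)$ and using Taylor's formula, we find

$$J(u)-J(u^*)=\langle\sigma^*,v\rangle+\int_0^T\dot y\,H_{ux}(\xi+Gy)\,dt+O(\|y\|_\infty^2).$$

Since $y\dot y=\frac12\frac d{dt}y^2$, integration by parts yields (6.4).

Now let $u\in\mathcal U_h$, $F=g_xg+g_t$, and $e_j=x_j-x_u(t_j)=O(h)$. Let $A_j$ and $F_j$ be the values of $g_x$ and $F$ at $(x_u(t_j),u_j,t_j)$. Then

$$e_{j+1}=e_j+hA_je_j-\tfrac12h^2F_j+O(h^3),\qquad\lambda_u(t_j)=\lambda_u(t_{j+1})+hA_j^{\mathsf T}\lambda_u(t_{j+1})+O(h^2).$$

We sum the increments of $\lambda_u(t_j)^{\mathsf T}e_j$ and use $J_h(u)-J(u)=\lambda_u(T)^{\mathsf T}e_N+O(h^2)$. The result is

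$$J_h(u)-J(u)=-\frac h2\int_0^T\lambda_u^{\mathsf T}F(x_u,u,t)\,dt+O(h^2).$$

By (6.3), replacing $(x_u,\lambda_u)$ by $(x^*,\lambda^*)$ causes an error $O(h\|y\|_*)$. With Lipschitz functions $q_0,q_1$ we can write

$$-\tfrac12\lambda^{*\mathsf T}F(x^*,u,t)=q_0+q_1u+\gamma u^2.$$

Up to a function independent of $u$, this equals

$$\gamma^+v^2+\gamma^-(u-a)(b-u)+2\gamma^+u^*v+\big(q_1-(a+b)\gamma^-\big)v .$$

Integration by parts shows that the last term has integral $O(\|y\|_*)$. This proves (6.5). □

The comparison control is obtained by a variant of sum-up rounding (see Sager et al. [17]).

**Lemma 9** *Let (2.1), (6.1) and (6.2) hold. Suppose that $\gamma\le0$ on $[0,T]$ or that $u^*$ has bounded variation. Then there is $\hat u\in\mathcal U_h$ with*

$$\|y_{\hat u}\|_\infty\le Ch,\qquad D(\hat u)\le Ch,\qquad J(\hat u)-J(u^*)\le Ch^2 .$$

*Proof* Let $\bar u_j$ be the cell means of $u^*$. We define $\hat u$ cell by cell. If $\gamma(t_j)\ge0$ or $\bar u_j\in\{a,b\}$, put $\hat u_j=\bar u_j$. Otherwise put $\hat u_j=a$ if $y_{\hat u}(t_j)\ge0$, and $\hat u_j=b$ if $y_{\hat u}(t_j)<0$. By induction $|y_{\hat u}(t_j)|\le(b-a)h$, which gives the first estimate.

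On a cell with $\gamma(t_j)\ge0$ we have $\gamma^-\le Ch$ and $\hat u=P_hu^*$. On any other cell, $\gamma^+\le Ch$ and $\hat u\in\{a,b\}$. Hence

$$D(\hat u)\le Ch+C\|\gamma^+\|_\infty\|P_hu^*-u^*\|_1 .$$

The last norm is at most $h$ times the total variation of $u^*$. The second estimate follows under either hypothesis.

By (6.4) it remains to show $\langle\sigma^*,\hat u-u^*\rangle\le Ch^2$. Condition (6.2) makes $u^*$ a local solution. So $\hat u=u^*$ on every closed cell which contains no zero of $\sigma^*$. Let $E_1,\dots,E_r$ be the other closed cells, in increasing order. Formula (5.2) holds with $B=0$ because $m=1$. Thus $\dot\sigma^*$ is Lipschitz continuous by (6.1).

For $l\le r-2$ the cells $E_l$ and $E_{l+2}$ are disjoint. By Rolle's theorem, $\dot\sigma^*$ has a zero in their convex hull. If $d_l$ is the length of this hull, then $|\sigma^*|\le Chd_l$ on $E_l$. Almost every point lies in at most three hulls, so $\sum_ld_l\le3T$. On the last two cells $|\sigma^*|\le Lh$. Altogether $\sum_l\int_{E_l}|\sigma^*|\,dt\le Ch^2$. □

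**Theorem 3** *Let $m=1$, let the grids be uniform, and let (2.1), (6.1) and (6.2) hold. Let $0<\rho\le\bar\varepsilon$. In each of the following cases and for sufficiently small $h$, $J_h$ attains its minimum on $\{u\in\mathcal U_h:\|y_u\|_\infty\le\rho\}$, and every minimizer $u_h$ satisfies the stated estimates.*

(a) *If $\gamma\le0$ on $[0,T]$, in particular if $g^{(2)}$ does not depend on $x$, then*

$$\|x_h-x^*\|_2\le Ch,\qquad D(u_h)\le Ch .$$

(b) *If $u^*$ has bounded variation, then*

$$\|x_h-x^*\|_2\le Ch^{3/4},\qquad\|x_h-x^*\|_\infty\le Ch^{1/2},\qquad D(u_h)\le Ch^{1/2}.$$

*Proof* For small $h$ the control $\hat u$ of Lemma 9 is feasible, so a minimizer exists. For all $u\in\mathcal U$ we have

$$|\langle\gamma^+u^*,u-u^*\rangle|\le c_1\|y_u\|_\infty.$$

In case (a) this holds with $c_1=0$. In case (b) it follows by integration by parts, since $\gamma^+u^*$ has bounded variation.

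Let $y=y_{u_h}$. Insert (6.5) into both sides of $J_h(u_h)\le J_h(\hat u)$, and use (6.2) and Lemma 9. This gives

$$\alpha\|y\|_*^2+hD(u_h)\le Ch\big(\|y\|_*+h\big)+2c_1h\|y\|_\infty. \tag{6.6}$$

In case (a) we conclude that $\|y\|_*\le Ch$ and $D(u_h)\le Ch$.

In case (b) the right-hand side of (6.6) is at most $Ch(\|y\|_\infty+h)$. From $y(0)=0$ and $|\frac d{dt}y^3|\le3(b-a)y^2$ we get

$$\|y\|_\infty^3\le3(b-a)\|y\|_2^2. \tag{6.7}$$

Hence $\|y\|_\infty^3\le Ch(\|y\|_\infty+h)$, and so $\|y\|_\infty\le Ch^{1/2}$. Now (6.6) yields $\|y\|_*\le Ch^{3/4}$ and $D(u_h)\le Ch^{1/2}$.

In both cases the estimates for the state follow from (6.3) and (3.3). □

*Remark 4* By (6.5), where $\gamma>0$ the Euler method acts like a Tikhonov regularization with weight $h\gamma$. If $\gamma>0$ on $[0,T]$, then (b) gives $\|u_h-u^*\|_2\le Ch^{1/4}$. If instead $\gamma<0$ and $a<u^*<b$ on a common set of positive measure, then $D(u^*)>0$. Since $D(u_h)\to0$ in both cases of the theorem, the controls $u_h$ then do not converge to $u^*$ in $L^1$. ♢

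## 7 Examples

In all examples the control is scalar and the grids are uniform. In Examples 1–4 we take $U=[0,1]$ and $x^0=0$.

*Example 1 (quadratic growth without (1.1))* Let $T=2$ and

$$\dot x_1=u,\qquad\dot x_2=(t-1)u,\qquad f=x_2-\tfrac13(x_1-1)^2 .$$

Let $u^*$ be the indicator function of $[0,1]$. Then $\sigma^*(t)=t-1$ and $\Omega(v)=-\frac23\big(\int_0^2v\,dt\big)^2$. For $v=u-u^*$ put $m_1=\int_0^1|v|\,dt$ and $m_2=\int_1^2|v|\,dt$. We obtain

$$J(u)-J(u^*)\ge\tfrac12(m_1^2+m_2^2)-\tfrac13(m_2-m_1)^2\ge\tfrac1{12}\|v\|_1^2 .$$

So Theorems 1 and 2 give order 1. For the indicator function $v$ of $[1,1+\varepsilon]$, the left-hand side of (1.1) equals $-\varepsilon^2/6$. Thus (1.1) fails, and so do the hypotheses of [2, Theorem 4]. The order 1 is exact, since for odd $N$ every $u_h\in\mathcal U_h$ has $\|u_h-u^*\|_1\ge h/2$. ♢

*Example 2 (Theorem 1 is sharp for every $\kappa\ge2$)* Let $T=1$ and

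$$\dot x_1=u,\qquad\dot x_2=2t-1,\qquad f=|x_1|^\kappa+x_1x_2 .$$

The exact final value of $x_2$ is $0$, and its Euler value is $-h$. Therefore $J(u)=\|u\|_1^\kappa$, $u^*=0$, and $J_h(u)=\|u\|_1^\kappa-h\|u\|_1$. Every discrete minimizer satisfies $\|u_h-u^*\|_1=(h/\kappa)^{1/(\kappa-1)}$. Here $\sigma^*\equiv0$, so (4.1) is compatible with an identically vanishing switching function. ♢

*Example 3 (Theorem 2 fails if $g^{(2)}$ is only Lipschitz in $t$)* Let $T=1$, $Z=\{0\}\cup\{2^{-k}:k\ge0\}$ and $\psi(t)=t+\frac12\operatorname{dist}(t,Z)$. Consider

$$\dot x_1=u,\qquad\dot x_2=\psi(t)u,\qquad f=x_2-\tfrac12x_1^2 .$$

The function $\psi$ is increasing. For $\varepsilon=\|u\|_1>0$, the interval $[0,\varepsilon]$ contains a gap of $Z$ of length greater than $\varepsilon/4$. Hence

$$J(u)\ge\tfrac12\int_0^\varepsilon\operatorname{dist}(t,Z)\,dt\ge\varepsilon^2/128,$$

and quadratic growth holds at $u^*=0$. If $N$ is a multiple of $2^k$, the indicator function of $[0,2^{-k}[$ belongs to $\mathcal U_h$ and has $\sigma_j=\psi(t_j)-2^{-k}$. It is therefore discretely $0$-stationary, and its distance $2^{-k}$ from $u^*$ does not depend on $h$. So (iii) fails for every $\rho>0$. ♢

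*Example 4 (cubic growth gives no estimate for stationary points)* Let $T=1$, $r_k=4^{-k^2}$ and $E_k=[4^{-k},2\cdot4^{-k}]$ for $k\ge1$. Define $(\psi_1,\psi_2)=(r_k,r_k^2)$ on $E_k$, extend it as a constant to $[\frac12,1]$, and give it the value $(0,0)$ at $t=0$. Between consecutive intervals let it run along the straight segment joining the two values, using rescaled copies of one $C^\infty$ transition function. The $l$-th derivative between $E_{k+1}$ and $E_k$ is $O(r_k4^{kl})$, so $\psi_1,\psi_2\in C^\infty[0,1]$. By convexity, $\psi_2\ge\psi_1^2$. Consider

$$\dot x_1=u,\qquad\dot x_2=\psi_1u,\qquad\dot x_3=\psi_2u,\qquad f=4x_3-5x_1x_2+2x_1^3 .$$

With $\varepsilon=\|u\|_1$ we have

$$J(u)=\int_0^1(4\psi_2-5\varepsilon\psi_1+2\varepsilon^2)u\,dt\ge\tfrac7{16}\varepsilon^3 .$$

So (4.1) holds at $u^*=0$ with $\kappa=3$. Let $N$ be a multiple of $4^k$, and let $u_h=4^kr_k$ on $E_k$ and $u_h=0$ elsewhere. Then

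$$\sigma_j=r_k^2-5r_k\psi_1(t_j)+4\psi_2(t_j).$$

This expression is affine in $(\psi_1,\psi_2)$. At $(r_l,r_l^2)$ it equals $(r_l-r_k)(4r_l-r_k)\ge0$. Hence $\sigma_j\ge0$ for all $j$, with equality on $E_k$. Thus $u_h$ is discretely $0$-stationary at the fixed distance $r_k$ from $u^*$. Theorem 2 therefore has no Hölder analogue for $\kappa=3$, even for $C^\infty$ data. ♢

*Example 5 (the state estimates in Theorem 3(b) are sharp)* Let $T=2$, $U=[-1,1]$, $x^0=(1,0)$ and

$$\dot x_1=u,\qquad\dot x_2=x_1^2-2x_1u,\qquad f=x_2+2x_1^2 .$$

Then $J(u)=1+\int_0^2x_1^2\,dt+x_1(2)^2$. The solution is $u^*=-1$ on $[0,1]$ and $u^*=0$ on $]1,2]$. Since $y_u=x_1-x_1^*\ge0$ on $[0,1]$, condition (6.2) holds with $\alpha=\frac12$. With $\xi_j=x_{h,1}(t_j)$ the discrete cost is

$$J_h=1+h\sum_{j<N}(\xi_j^2+hu_j^2)+\xi_N^2.$$

By Theorem 3(b) the localizing constraint is inactive for small $h$. Hence the optimal $u_j$ is the projection of $-\xi_N/h-\sum_{j<l<N}\xi_l$ onto $[-1,1]$, and so $|u_j-u_{j-1}|\le|\xi_j|$.

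Let $y=x_{h,1}-x_1^*$ and $\ell=\sqrt h/3$. Suppose that $\|y\|_\infty\le\ell/8$. The oscillation of $u_h$ on $[1-\ell,1+\ell]$ is then at most

$$(2\ell/h+1)\cdot\tfrac98\ell=\tfrac14+\tfrac98\ell.$$

But the means of $u_h$ over $[1-\ell,1]$ and $[1,1+\ell]$ lie within $\frac14$ of $-1$ and $0$, respectively. They differ by at least $\frac12$, which is impossible for small $h$. Thus $\|y\|_\infty>\sqrt h/24$, and (6.7) gives $\|y\|_2\ge ch^{3/4}$ with some $c>0$. In particular $\|u_h-u^*\|_1>\sqrt h/24$. So order 1, proved in [13] for a control coefficient independent of the state, can fail when this coefficient depends on the state. ♢

## 8 Conclusions

For box-constrained problems with control appearing linearly and data satisfying (2.1), growth of order $\kappa\ge2$ gives the sharp order $1/(\kappa-1)$ for localized discrete minimizers. Under (5.1), quadratic growth at a local solution characterizes the estimate $O(h+\delta)$ for all nearby approximately stationary discrete controls. That estimate can fail for merely Lipschitz time dependence, and it has no counterpart for cubic growth. For scalar controls of bounded variation with singular arcs, the assumptions of Theorem 3 guarantee order $3/4$ for the state in $L^2$, and in general no more.

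The constant in Theorem 2 comes from an indirect argument and is not explicit. Uniqueness of the discrete solutions is not asserted, and it fails in Example 2. Theorem 2 does not cover the general convex control sets of [16], and Theorem 3 does not cover several controls. These two extensions remain to be studied.
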